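# Worst-Case Limits of Simulated Annealing for LIA Loop Invariant Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic search is an attractive way to guess loop invariants, but little is known about how long it must run. Kumar, Zhang, Tizpaz-Niari and Tan anneal over a space $\mathcal X(k)$ of formulas with $d$ cubes of $c$ linear inequalities in $n$ integer variables, with coefficients bounded by $k$. Their bound on the failure probability takes doubly exponentially many steps to halve.

We determine the best worst-case guarantee for their cost function and moves, up to a factor polynomial in $n$ and $k$. The result holds for every fixed $c$ and $d$, on state spaces of sufficiently large polynomial radius, for a search whose constants start at zero. Sufficiently hot annealing succeeds in $|\mathcal X(k)|\cdot\mathrm{poly}(n,k)$ steps. On an explicit dataset of polynomial size, every temperature schedule, adaptive or not, needs $|\mathcal X(k)|/\mathrm{poly}(n,k)$ steps. No complexity assumption is used.

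## 1 Introduction.

To verify a loop, one usually supplies an inductive invariant. Data-driven tools look for one by alternating between two phases. A guess phase fits a formula to sampled states, and a check phase passes the formula to an SMT solver.

The tool DLIA² of Kumar et al. [1] guesses invariants in linear integer arithmetic (LIA) by simulated annealing (SA). Its cost function measures how far the violated samples are from being satisfied, so that the search receives feedback from small moves. The authors bound the failure probability after $t$ steps by $A_0/\lfloor t/r_0\rfloor^{\xi}$. Here $A_0$ is unspecified, $r_0$ bounds the radius of the search space, and $\xi$ is exponentially small in that radius. They attribute the weakness of this bound to an analysis that ignores the details of their search.

How much can an analysis that uses those details give? We show that it can remove one exponential, but that it cannot beat enumeration of the search space by more than a polynomial factor. All our results concern the cost function of [1]. Our contributions are as follows:

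- **A lower bound for every shape.** For fixed $c$ and $d$, we construct a dataset of polynomial size on which SA, started with zero constants, needs $(2k+1)^{cdn}/\mathrm{poly}(n,k)$ steps. This holds for any rule for accepting uphill moves (Theorem 5.6).
- **A matching upper bound.** We replace the doubly exponential guarantee by one that matches the lower bound, up to polynomial factors, when the state space has polynomial radius (Theorem 5.7 and Corollary 5.8).
- **A natural example.** For $c=d=k=1$, a counter loop with $n-1$ unused variables forces $\Omega(3^n)$ steps from a zero constant, once the uniform sample is large enough (Theorem 5.1).
- **A bound for the whole tool.** For $c=d=1$ and integers of $O(n\log(2k))$ bits, four data points force $\Omega((2k+1)^{n-1})$ cost evaluations (Theorem 6.1).

## 2 Related Work.

We group earlier work by whether it concerns invariants or annealing.

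**Invariant Inference.** Learning from positive, negative and implication examples is due to Garg et al. [2]. Sharma and Aiken [3] used Metropolis–Hastings sampling for the guess phase. Feldman et al. [4] proved exponential lower bounds on the number of solver queries for propositional systems. Shoham [5] and Monniaux [6] proved undecidability for LIA invariants and for polyhedral invariants, in both cases with no bound on their size. These results do not bound the time spent fitting a template to a small, known dataset. We know of no earlier lower bound for the search of [1].

**Simulated Annealing.** The guarantee in [1] instantiates a theorem of Mitra et al. [7]. Our upper bound is a short application of the $L^2$ method of Holley and Stroock [8], and we claim no novelty for the method. Lower bounds for annealing or the Metropolis process are known for matchings [9], cliques [10] and independent sets [11]. Some of those in [11] allow adaptive temperatures. Comparison with a simpler random walk is a standard tool in this area, and we organize it through a monotone coupling in the style of Propp and Wilson [12].

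Needle and trap landscapes are familiar from black-box optimization [13], and Theorem 6.1 follows the usual needle argument. In that literature the landscape can be defined at will. Here it must be generated by polynomially many data points, each contributing a nonnegative term that vanishes at the invariant. Such a sum tends to reward finding the inequalities one at a time, and our main task is to remove that reward.

## 3 Preliminaries.

### 3.1 CHC Systems and Datasets.

The state space is $\mathcal D=\mathbb Z^n\cap[-\rho,\rho]^n$, where the radius $\rho$ is an integer. A single-loop Constrained Horn Clause (CHC) system consists of a precondition $P$, a guard $B$, a transition relation $\mathit{Tr}$ and a postcondition $Q$. Its *ground dataset* has three parts:

- the *plus points*, which satisfy $P$;
- the *minus points*, which violate $Q$;
- the *pairs* $(h,h')\in\mathcal D^2$ with $B(h)\wedge \mathit{Tr}(h,h')$.

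A *dataset* takes a nonempty subset of each part. A formula $I$ *violates* the pair $(h,h')$ if $h\in I$ and $h'\notin I$. It is a *solution* if it contains the plus points, avoids the minus points and violates no pair. The invariants are the solutions of the ground dataset.

Any finite lists of points and pairs form the ground dataset of a standard system in the sense of [1]. It suffices to list the points in $P$ and $\neg Q$, and to give each head $h$ a branch of constant assignments.

### 3.2 Invariant Space and Cost Function.

A *candidate* is a disjunction of $d$ cubes, each a conjunction of $c$ predicates $w\cdot x\le b$. The space $\mathcal X(k)$ contains the candidates with integer entries, $0<\|w\|_\infty\le k$ and $|b|\le k':=k\sqrt n\rho$. Throughout, we write
$$m=cd,\qquad K=2k+1,\qquad N=m(n+1).$$
A candidate thus has $N$ entries. Two candidates are *neighbors* if they differ by 1 in one entry. (One passage of [1] measures the change in the $L_\infty$ norm. We follow its introduction and its analysis, which count $2N$ neighbors.)

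For a predicate and a point $x$, put
$$\mathrm{out}(x)=\frac{(w\cdot x-b)^+}{\|w\|_2},\qquad \mathrm{in}(x)=\frac{(b+1-w\cdot x)^+}{\|w\|_2}.$$
Let $\delta(I,x)$ be the minimum, over the cubes, of the average of $\mathrm{out}(x)$ in the cube. Expanding $\neg I$ into a DNF gives $\delta(\neg I,x)$. This is the minimum, over all choices of one predicate per cube, of the average of $\mathrm{in}(x)$.

The *term* of a plus point $x$ is $F(\delta(I,x))$, and that of a minus point is $F(\delta(\neg I,x))$. The term of a pair is $F(\min\{\delta(\neg I,h),\delta(I,h')\})$. The *cost* is the mean of the average terms of the three parts, so it vanishes exactly at the solutions. For parameters $\alpha>1$ and $\beta\ge1$, the normalizer is
$$F(x)=\frac x\beta\quad(x\le\alpha),\qquad F(x)=\frac\alpha\beta-1+\frac{2}{1+e^{-2(x-\alpha)/\beta}}\quad(x>\alpha).$$
It is increasing and $(1/\beta)$-Lipschitz, and it tends exponentially fast to $\Gamma:=\alpha/\beta+1$.

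### 3.3 Simulated Annealing.

At step $s$, SA proposes a uniformly random neighbor. If the proposal raises the cost by $\lambda>0$, it is accepted with probability $e^{-\lambda/T_s}$. All other proposals are accepted. DLIA² uses $T_s=T_0/\ln(1+s)$, and its first search starts with all constants $b$ equal to zero.

## 4 Problem Statement: The Best Guarantee for the SA Loop.

We ask how many steps SA needs, in the worst case, on a dataset that has a solution in $\mathcal X(k)$. To make the lower bounds independent of tuning, we prove them for a wider class of searches.

**Definition 4.1.** A *downhill-accepting search* proposes a uniformly random neighbor at each step and accepts it whenever the cost does not increase. It may decide the other proposals by any rule that depends on the dataset, the history and its own coins. It stops at a solution.

This class includes every cooling schedule, reheating, and temperatures chosen with full knowledge of the invariant.

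## 5 Methodology.

Section 5.1 shows the basic obstacle on a small program, and Section 5.2 introduces the walk with which we compare the search. Section 5.3 gives the main construction. Sections 5.4 and 5.5 give the upper bound and combine the results. Proofs are deferred to Appendix A.

### 5.1 Overview on a Toy Example.

Let $q=n-1$ and $A=36(n+1)^2$. The following program has the invariant $x\le A$.

```c
int x = 0, y1 = 0, ..., yq = 0;
while (rand_bool() && x != A)
    x = x + 1;
assert(x <= A || y1 != 0 || ... || yq != 0);
```

Take a wrong candidate $x\le b$ and add $y_1$ to its left side. The new hyperplane cuts about as many pairs as before, but every distance is now divided by a larger norm. The cost therefore falls, and it keeps falling as more unused variables are added. The search is led away from the invariant.

**Theorem 5.1.** There is an absolute constant $C$ with the following property. Let $c=d=k=1$, $n\ge3$ and $\rho\ge Cn^4$. Form a dataset by at least $C\rho n^4$ independent uniform draws from each part of the ground dataset of this program. With probability at least $1-2^{-n}$ over the dataset, every downhill-accepting search that starts with $b=0$ finds a solution within $t$ steps with probability at most $37t/3^{n-1}$.

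### 5.2 Free Walks.

In each predicate we designate $q$ coefficients as *idle*, like those of the $y_i$ above. A move is *outward* if it increases the absolute value of an idle coefficient. A *slot* is the position of a predicate in the formula.

We generate proposals by *ticks*. A tick chooses one of the $N$ entries and one of three labels, uniformly and independently. For each idle entry, the same ticks also drive a *free walk* $Y\in\{0,\dots,k\}$, which ignores the cost.

| Label | Idle entry $v\ne0$ | Idle entry $v=0$ | Other entry | Free walk |
|---|---|---|---|---|
| up | away from 0 | $+1$ | $+1$ | $\min(Y+1,k)$ |
| down | toward 0 | void | $-1$ | $\max(Y-1,0)$ |
| spare | void | $-1$ | void | $\max(Y,1)$ |

A proposal that leaves $\mathcal X(k)$ is also void. Each neighbor is proposed with probability $1/(3N)$, so the non-void ticks are exactly the steps of the search. *Time* always counts ticks.

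Put $L=12k^2KN^2$. Let $V(a,s)$ be the event that the $q$ free walks of slot $a$, started from zero at time $s-L$, are all zero at time $s$.

**Lemma 5.2.** Let $n\ge3$.

1. Start the free walks of a slot from zero at any time. As long as all outward proposals for that slot are accepted, each idle coefficient is at least its free walk in absolute value.
2. For $j$ distinct slots $a$ and any times $s_a\ge L$, the events $V(a,s_a)$ all hold with probability at most $4K^{-qj}$.
3. Suppose that $K^q\ge8L$. With probability at least $1/(2L)$, the vector of free walks of a slot, started from zero, is nonzero at each of the next $L$ times.
4. The first $t$ steps take at most $8t+L$ ticks, except with probability at most $K^{-N}$.

### 5.3 A Hard Dataset for Every Shape.

Taking $m$ independent copies of the toy example would not suffice. A cold search could find one inequality, keep it, and go on to the next, so the waiting times would add. To make them multiply, we link the inequalities so that one wrong predicate can dislodge any of the others.

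**Variables and Parameters.** The variables are the *base* variables $x_0,\dots,x_m$, with unit vectors $e_0,\dots,e_m$, and $q=n-m-1\ge1$ further variables whose coefficients are idle. Put
$$J=54N^4LK,\qquad W=3LJ,\qquad R=W+1,\qquad \nu=8m^3nk.$$
Choose a prime $p$ with $\nu^4+q\le p\le2(\nu^4+q)$. Let $\Phi$ be the least positive integer with $\Gamma-F(\Phi)\le1/(4\beta m\nu^3)$. Finally, put
$$r=2Rknp,\qquad G=W+nkr+m\Phi nk.$$
For fixed $c,d,\alpha,\beta$, all these numbers are $(nk)^{O(1)}$.

**Sites and Target.** Split $\{1,\dots,m\}$ into $d$ groups of size $c$. We define *sites* $z_1,\dots,z_m$ whose idle coordinates are zero. Their base coordinates $z_{a,i}$ receive the distinct values $GK,GK^2,\dots,GK^{m(m+1)}$, in the following increasing order:

1. the coordinates $z_{a,0}$;
2. the $z_{a,i}$ with $i\ne a$ in the group of $a$;
3. the coordinates $z_{a,a}$;
4. all remaining base coordinates.

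Put $w_a^*=e_a+ke_0$ and $b_a^*=w_a^*\cdot z_a$. The target $I^*$ has the predicates $w_a^*\cdot x\le b_a^*$, with one cube for each group. The points $z_a^j=z_a+j(ke_a-e_0)$ lie on hyperplane $a$, and the points $\bar z_a^j=z_a^j+e_a$ lie just outside it.

**Dataset.** The only plus point is $0$. The only minus point is $\omega=(\max_a b_a^*+2)e_0$. There are three kinds of pairs.

*Anchors.* For each $a$, take $(0,z_a)$, $(0,z_a^1)$ and $(z_a+e_a,\omega)$. Also take $(0,z_a\pm e_i)$ for $i\in\{1,\dots,m\}\setminus\{a\}$. There are at most $3m^2$ anchors.

*Traps.* For $0\le j<p$, let $u_j$ have zero base coordinates and idle coordinates $(j,j^2,\dots,j^q)$, each reduced modulo $p$. For all $a$, $j$ and integers $0<|\theta|\le kqp$, take $(h,h+e_a)$ with
$$h=z_a+R(u_j-\theta e_a).$$

*Links.* For each $a\ge2$, take:

- the *light* pairs $(z_a^j,z_1^j)$ and $(\bar z_1^j,\bar z_a^j)$, for $1\le j\le\nu$;
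- the *medium* pairs $(z_1^j,z_a^j)$, for $1\le j\le\nu^2$;
- the *heavy* pairs $(\bar z_a^j,\bar z_1^j)$, for $1\le j\le\nu^3$.

There are at most $4m\nu^3$ links.

*Cluster $a$* is the set of points within $L_\infty$ distance $r$ of $z_a$. Every data point other than $0$ and $\omega$ lies in a cluster. All data points lie in $\mathcal D$ once $\rho\ge3GK^{m(m+1)}$.

**Lemma 5.3.** The target $I^*$ is a solution. Every solution in $\mathcal X(k)$ consists of the $m$ target predicates, in some order.

Call a candidate $I$ *close* if its predicates can be numbered so that $|b_a-b_a^*|\le W$ for all $a$. The target constants differ by at least $G>2W+1$. Hence this numbering is unique, and moves between close candidates preserve it.

In a close candidate, predicate $a$ is *low* if $z_a\notin I$, *high* if $z_a+e_a\in I$, and *tight* otherwise. It is *held* if it is tight and its idle coefficients are all zero.

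**Lemma 5.4.** In a close candidate, an outward move of a predicate that is not held does not increase the cost.

**Lemma 5.5.** Suppose that predicate $a$ is tight in a close candidate that is not a solution. Then some sequence of at most three moves, none of which increases the cost, passes through close candidates to one in which $a$ is not tight.

Lemma 5.4 says that a predicate reaches its target only by chance. Lemma 5.5 says that it does not stay there for long unless all the others have arrived. Success therefore requires $m$ rare events within one short window.

**Theorem 5.6.** Fix $c,d,\alpha,\beta$. There is a constant $C$ such that the following holds for all $k\ge1$, $n\ge cd+2$ and $\rho\ge(nk)^C$. The dataset above has size at most $(nk)^C$ and has a solution in $\mathcal X(k)$. Every downhill-accepting search on it that starts with all constants zero finds a solution within $t$ steps with probability at most
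$$\frac{t\,(nk)^C}{(2k+1)^{cdn}}.$$

The initial coefficients are arbitrary, and may even be the correct ones. The bound also covers the parallel search of [1], after multiplication by the number of threads. Take $k$ to be the largest coefficient bound in use. By Lemma 5.3, threads with a smaller bound have no solution to find.

### 5.4 A Singly Exponential Guarantee.

Put $\Delta=2m(kn+k'+1)$ and $H=2N\Delta|\mathcal X(k)|$.

**Theorem 5.7.** Let $n\ge2$, let the dataset have a solution in $\mathcal X(k)$, and let $T_1\ge T_2\ge\dots>0$. From any start, SA fails to reach a solution in $t$ steps with probability at most
$$\sqrt{2N|\mathcal X(k)|\,e^{\Gamma/T_t}}\;\exp\Big(-\frac1H\sum_{s=1}^te^{-\Gamma/T_s}\Big).$$
In particular, for $0<\varepsilon<1$, it fails with probability at most $\varepsilon$ if $t\ge eH\ln(2eN|\mathcal X(k)|/\varepsilon)$ and $T_t\ge\Gamma$.

The annealing theorem of [1] prescribes a value $T_0\ge\rho/\beta$. Its schedule therefore has $T_t\ge\Gamma$ whenever $\rho\ge(\alpha+\beta)\ln(1+t)$.

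### 5.5 Putting it all together.

When $\rho$ is polynomial in $n$ and $k$, the size of $\mathcal X(k)$ is $K^{cdn}$ up to a polynomial factor. The two theorems then match.

**Corollary 5.8.** Fix $c,d,\alpha,\beta$ and a sufficiently large integer $C$. Let $n\ge cd+2$ and $\rho=(nk)^C$. Consider the number of steps that SA needs to succeed with probability $1/2$ from zero constants, on the worst dataset with a solution in $\mathcal X(k)$, using the best schedule for that dataset. This number lies between
$$|\mathcal X(k)|\,(nk)^{-O(1)}\qquad\text{and}\qquad|\mathcal X(k)|\,(nk)^{O(1)}.$$

## 6 Scope of the Results.

### 6.1 A Bound for the Whole Tool.

Theorems 5.1 and 5.6 concern one call of the SA loop, as does the annealing theorem of [1]. With longer integers, we can make the first call hard however the sampling is tuned.

**Theorem 6.1.** Let $c=d=1$, $n\ge2$ and $\rho\ge3nkK^{2n-2}$. There is a distribution over CHC systems, each with an invariant in $\mathcal X(k)$, whose ground datasets have one plus point, one minus point, and at most two pairs with a common head. It has the following property. Suppose that an algorithm learns about the dataset only by evaluating the cost at $t$ candidates in $\mathcal X(k)$, each with $|b|\le t$. Then it encounters a solution with probability at most $2t/K^{n-1}$.

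On these systems, the first sample of DLIA² is the whole ground dataset. Its pseudocode reads that sample only through the cost, changes $b$ by at most one per evaluation, and calls the verifier only after finding a solution. The theorem therefore applies to the entire run, with $t$ counting evaluations over all threads.

### 6.2 Limitations and Discussions.

**Worst Cases.** The polynomial in Theorem 5.6 is large and depends on the shape. The theorem says nothing about benchmarks with a few variables, and it does not conflict with the experiments in [1].

**Warm Starts.** Later calls in DLIA² begin at a solution for an earlier sample. Theorems 5.1 and 5.6 do not cover such starts. Our only bound for the whole tool is Theorem 6.1.

**Other Searches.** We do not claim that these invariants are hard to find by other means. A move that sets all idle coefficients to zero would defeat the argument of Section 5.

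## 7 Conclusion and Future Works.

For fixed shapes, sufficiently large polynomial radius and zero initial constants, the worst-case time of the SA loop of [1] equals the size of its search space, up to polynomial factors. A substantially better guarantee in this setting needs a different cost, different moves, a different start or a restricted class of datasets. Two questions remain open. One is the exact dependence on $\rho$ when $n$ and $k$ are fixed. The other is whether the exponent $cdn$ persists for the whole tool with warm starts.

## References

[1] A. Kumar, J. Zhang, S. Tizpaz-Niari, G. Tan. Probabilistic guarantees for practical LIA loop invariant automation. arXiv:2412.10657, 2024.

[2] P. Garg, C. Löding, P. Madhusudan, D. Neider. ICE: a robust framework for learning invariants. CAV, 2014.

[3] R. Sharma, A. Aiken. From invariant checking to invariant inference using randomized search. Formal Methods in System Design 48, 2016.

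[4] Y. Feldman, N. Immerman, M. Sagiv, S. Shoham. Complexity and information in invariant inference. POPL, 2020.

[5] S. Shoham. Undecidability of inferring linear integer invariants. arXiv:1812.01069, 2018.

[6] D. Monniaux. The existence of polyhedral invariants is undecidable for linear systems. arXiv:2609.31146, 2026.

[7] D. Mitra, F. Romeo, A. Sangiovanni-Vincentelli. Convergence and finite-time behavior of simulated annealing. Advances in Applied Probability 18, 1986.

[8] R. Holley, D. Stroock. Simulated annealing via Sobolev inequalities. Communications in Mathematical Physics 115, 1988.

[9] G. Sasaki, B. Hajek. The time complexity of maximum matching by simulated annealing. Journal of the ACM 35, 1988.

[10] M. Jerrum. Large cliques elude the Metropolis process. Random Structures & Algorithms 3, 1992.

[11] Z. Chen, D. Mikulincer, D. Reichman, A. Wein. Time lower bounds for the Metropolis process and simulated annealing. arXiv:2312.13554, 2023.

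[12] J. Propp, D. Wilson. Exact sampling with coupled Markov chains and applications to statistical mechanics. Random Structures & Algorithms 9, 1996.

[13] S. Droste, T. Jansen, I. Wegener. Upper and lower bounds for randomized search heuristics in black-box optimization. Theory of Computing Systems 39, 2006.

[14] D. Dubhashi, D. Ranjan. Balls and bins: a study in negative dependence. Random Structures & Algorithms 13, 1998.

## A Proofs for Lemmas and Theorems.

We write $w'$ for the idle part of a coefficient vector $w$.

**Proof of Lemma 5.2.** (1) The three maps that update $Y$ are nondecreasing. If outward proposals are accepted, each tick sends $|v|$ to at least its image under the corresponding map. The claim follows by induction.

(2) The stationary law of a free walk gives mass $1/K$ to 0 and mass $2/K$ to each other value. Couple a walk started at 0 with a stationary one, using the same labels. By monotonicity, they agree once the stationary walk hits 0. From any value, this takes at most $3k(k+1)/2\le3k^2$ updates in expectation. So each block of $6k^2$ updates merges the walks with probability at least $1/2$. After at least $6k^2KN$ updates,
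$$\Pr[Y=0]\le\frac1K+2^{-KN}\le\frac{1+1/N}{K}.$$
In $L$ ticks, an entry is chosen $12k^2KN$ times in expectation. By the Chernoff bound, each of the $qj$ entries is chosen at least half that often in its window, except with total probability at most $Ne^{-3KN/2}\le K^{-N}$. Given the sequence of chosen entries, the walks are independent. The required probability is thus at most $eK^{-qj}+K^{-N}\le4K^{-qj}$.

(3) Let $\gamma$ be the probability in question, and start the walks at time 0. By monotonicity, a visit of the vector to zero at a time $s\ge L$ implies $V(a,s)$. By (2), with probability at least $1/2$ there is no visit during $[L,2L-1]$. In that case the last visit before time $L$ is followed by $L$ nonzero values. Summing over its $L$ possible times and using the Markov property gives $L\gamma\ge1/2$.

(4) In each predicate, all entries but at most one admit a legal move. So a tick is non-void with conditional probability at least $mn/(3N)\ge1/4$. By the Chernoff bound, fewer than $t$ of $8t+L$ ticks are non-void with probability at most $e^{-L/32}\le K^{-N}$. ∎

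**Proof of Theorem 5.1.** Here $A=L$. Put $\sigma=2\rho+1$ and $\varepsilon=1/(100n)$. Let $p_j$ be the law of a sum of $j$ independent uniform integers in $[-\rho,\rho]$. It is symmetric and unimodal, so $p_j(0)=\max p_j$. This maximum is nonincreasing in $j$, and it is at least $1/(n\sigma)$ for $j\le n$. For $j\ge2$, the function $p_j$ is $\sigma^{-2}$-Lipschitz, because $p_2$ is and convolution preserves this property.

Let $w_1$ be the coefficient of $x$. If $w_1\le0$, no pair is violated. Call a candidate *relevant* if $w_1=1$, $0\le b\le2A$, and it is not $x\le A$. A relevant candidate with $j$ nonzero coefficients violates exactly the pairs whose heads lie on its hyperplane. Each of them has term $1/(\beta\sqrt j)$.

The heads are the states with $x\notin\{A,\rho\}$. Those on the hyperplane form a fraction of $\mathcal D$ that equals $p_1(0)$ if $j=1$, and that is within $(2A+2)/\sigma^2$ of $p_j(0)$ if $j\ge2$. For large $C$, this fraction is $(1\pm\varepsilon)p_j(0)$.

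The expected number of distinct sampled heads on the hyperplane is $\Omega(Cn^3)$. The indicators of being sampled are negatively associated, so Chernoff bounds apply [14]. There are at most $3^n(2A+1)$ relevant candidates. For large $C$, the following therefore hold with probability at least $1-2^{-n}$:

- every such count is within a factor $1\pm\varepsilon$ of its mean;
- the minus point $(A+1,0,\dots,0)$ is sampled.

Fix such a dataset. The plus and minus points force $w_1=1$ and $0\le b\le A$ in any solution. Every relevant candidate violates a sampled pair, so $x\le A$ is the only solution.

Consider an outward move from a non-solution with $0\le b\le2A$. The plus and minus terms do not increase, because their numerators are unchanged and the norm grows. If $w_1=1$, the sum of the pair terms is multiplied by at most
$$\Big(\frac{1+\varepsilon}{1-\varepsilon}\Big)^2\sqrt{\frac j{j+1}}\le\Big(1+\frac1{2n}\Big)\Big(1-\frac1{2n}\Big)<1.$$
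So the move is accepted.

Suppose that the search first succeeds at time $\tau$. Then $\tau\ge L$, and $b\in[0,2A]$ during the preceding $L$ ticks. By Lemma 5.2(1), $V(1,\tau)$ holds. Parts (2) and (4) bound the success probability by $4(8t+1)3^{-q}+3^{-N}\le37t\,3^{-q}$. ∎

The next proofs use the following fact, which is seen by examining the lowest power of $K$ that occurs.

> (∗) A nontrivial integer combination of the base coordinates $z_{a,i}$, with coefficients of absolute value at most $2k$, is a nonzero multiple of $G$.

In a close candidate, call predicate $a$ *aligned* if its base coefficients are those of $w_a^*$.

**Lemma A.1.** Let $I$ be close.

1. Consider predicate $a$ on cluster $i$, excluding the case that $i=a$ and $a$ is aligned. The predicate is constant on the cluster, with a truth value that depends only on its base coefficients. Of the quantities in and out, one is zero there and the other is at least $m\Phi$.
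2. On cluster $a$, either $I$ is constant, or $a$ is aligned and $I$ coincides with predicate $a$. The data points $z_a^j,\bar z_a^j$ are all outside $I$ if $a$ is low, and all inside if $a$ is high. If $a$ is tight, then it is aligned, $b_a=b_a^*$, the $z_a^j$ are inside and the $\bar z_a^j$ are outside.
3. Traps in cluster $a$ are violated only if $a$ is tight. In that case, let $w$ be its coefficient vector. No trap there is violated if $w'=0$, and between $p-q$ and $p$ are violated otherwise. Each violated trap has term $1/(\beta\max(c,d)\|w\|_2)$.

*Proof.* (1) By (∗), $|w\cdot z_i-b_a^*|\ge G$. For $x$ in the cluster, $w\cdot x-b_a$ therefore has the same sign as $w\cdot z_i-b_a^*$. Its absolute value is at least $G-W-nkr=m\Phi nk$, and $\|w\|_2\le nk$.

(2) By (1), on cluster $a$ the formula is a monotone function of predicate $a$ alone. For an aligned predicate, $w\cdot z_a^j=b_a^*$ and $w\cdot\bar z_a^j=b_a^*+1$. The claims follow.

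(3) By (2), the trap with parameters $(j,\theta)$ is violated exactly when $I$ coincides with the aligned predicate $a$ on the cluster and $R(w\cdot u_j-\theta)=b_a-b_a^*$. Since $R>W$, this means that $a$ is tight and $w\cdot u_j=\theta$. So the violated traps correspond to the indices $j$ with $w\cdot u_j\ne0$. If $w'\neq0$, then $w\cdot u_j$ is, modulo $p$, a nonzero polynomial in $j$ of degree at most $q$. It vanishes for at most $q$ indices.

When $a$ is tight, the other predicates in its cube are true on the cluster, and every other cube contains a false predicate. Together with (1), this gives $\delta(\neg I,h)=1/(d\|w\|_2)$ and $\delta(I,h+e_a)=1/(c\|w\|_2)$ for a violated trap. Both values lie in the linear range of $F$. ∎

**Proof of Lemma 5.3.** The candidate $I^*$ is close. For $i\ne a$,
$$w_i^*\cdot z_a-b_i^*=z_{a,i}-z_{i,i}+kz_{a,0}-kz_{i,0}.$$
The highest power of $K$ determines the sign. By the ordering of the coordinates, the sign is negative if $i$ and $a$ are in the same group, and positive otherwise. Hence $I^*$ coincides with predicate $a$ on cluster $a$, and every predicate is held. Also $0\in I^*$ and $\omega\notin I^*$. Each anchor and each link has both ends on the same side, and Lemma A.1(3) covers the traps. So $I^*$ is a solution.

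Now let $I$ be any solution. The anchors give $z_a\in I$ and $z_a+e_a\notin I$. So some predicate $w\cdot x\le b$ is true at $z_a$ and false at $z_a+e_a$. Writing $w_i$ for its coefficient of $x_i$, we have
$$0\le b-w\cdot z_a<w_a.$$
By (∗), $|w\cdot(z_i-z_a)|\ge G$ for $i\ne a$, so this predicate is constant on every other cluster. The $m$ predicates obtained in this way are therefore distinct, and they exhaust $I$. It follows that $I$ coincides with this predicate on cluster $a$.

Since $z_a^1\in I$, we have $kw_a-w_0<w_a$. With $w_0\le k$ and $1\le w_a\le k$, this forces $w_a=1$ and $w_0=k$, and hence $b=w\cdot z_a$. The points $z_a\pm e_i\in I$ force the other base coefficients to vanish. If $w'\ne0$, then some $\theta=w\cdot u_j$ is nonzero, and the trap $(j,\theta)$ is violated. Thus $(w,b)=(w_a^*,b_a^*)$. ∎

**Proof of Lemma 5.4.** All data points outside the traps have zero idle coordinates. An outward move leaves their numerators unchanged and increases one norm, so their terms do not increase. The move does not change which predicates are tight.

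By Lemma A.1(3), it remains to consider the traps of the moved predicate, when it is tight and $w'\ne0$. Let $\tilde w$ be its new coefficient vector. Since $\|w\|_2^2+1\le\|\tilde w\|_2^2\le nk^2$,
$$\frac{\|w\|_2}{\|\tilde w\|_2}\le1-\frac1{2nk^2}\le1-\frac qp.$$
Hence $p/\|\tilde w\|_2\le(p-q)/\|w\|_2$, and the sum of these trap terms does not increase. ∎

**Proof of Lemma 5.5.** First consider changing the constant of a tight predicate $i$ by $\pm1$. The candidate stays close. Predicate $i$ becomes high or low, respectively, and the others keep their status. We measure terms in units of $1/\beta$.

- The plus and minus terms are unchanged, because this predicate has $\mathrm{out}(0)=\mathrm{in}(\omega)=0$ before and after the move.
- No trap term increases, by Lemma A.1(3).
- Each pair term increases by at most one unit.
- A violated pair that becomes satisfied saves at least $1/(mnk)=8m^2/\nu$ units.
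- The links with neither end in cluster $i$ increase by at most one unit in total.

For the last item, use Lemma A.1(1). Each average in the definition of such a link's term is either unchanged, or at least $\Phi$ both before and after the move. The term therefore changes by at most $\Gamma-F(\Phi)$, and there are at most $4m\nu^3$ links.

The anchors and these distant links thus add at most $4m^2$ units. All pairs have the same weight in the cost. We check that each of the following moves saves at least as much as it adds.

*(a) All predicates are tight.* If all were held, the candidate would agree with $I^*$ on the data and be a solution. So some predicate $i$ has a nonzero idle part. Lower its constant. This repairs at least $\nu^4$ traps, which saves at least $8m^2\nu^3$ units. It adds at most $4m\nu^3+4m^2$.

*(b) Predicate 1 is tight and another predicate is high.* Raise $b_1$. This repairs at least $\nu^3$ heavy links, which saves at least $8m^2\nu^2$ units. No heavy link is violated afterwards, so the move adds at most $3m\nu^2+4m^2$.

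*(c) Predicate 1 is tight, none is high, and some predicate is low.* Lower $b_1$. This repairs at least $\nu^2$ medium links, which saves at least $8m^2\nu$ units. No medium or heavy link is violated afterwards, so the move adds at most $2m\nu+4m^2$.

*(d) Predicate 1 is not tight and predicate $i\ge2$ is tight.* Move $b_i$ so that $i$ gets the status of predicate 1. This repairs $\nu$ light links, which saves at least $8m^2$ units. Every link touching cluster $i$ then has both ends on the same side, so the move adds at most $4m^2$.

To finish, apply (a) if all predicates are tight. Then apply (b) or (c) if predicate 1 is still tight. Finally, apply (d) to $a$ if it is still tight. ∎

**Proof of Theorem 5.6.** The bounds on size and radius follow from the construction, and Lemma 5.3 gives the solution. We prove that the success probability is at most
$$41\,t\,W^mK^{-mq}.$$
This suffices, because $41W^mK^{m(m+1)}=(nk)^{O(1)}$. We may assume $K^q\ge8L$, since otherwise the bound exceeds 1.

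Let $E_\tau$ be the event that the search first reaches a solution at time $\tau$. The constants start at zero and must reach at least $G$, so $E_\tau$ is empty for $\tau\le W$. On $E_\tau$, Lemma 5.3 shows that every candidate in the window $[\tau-W,\tau]$ is close, and that every predicate is held at time $\tau$.

A *gap* for a slot is a run of $L$ consecutive times in $[\tau-W,\tau)$ at which its predicate is not held. We distinguish two cases.

*Every slot has a gap.* For slot $a$, let $s_a\le\tau$ be the first time after a gap at which it is held. It is not held at any of the preceding $L$ times. Lemmas 5.4 and 5.2(1) then imply $V(a,s_a)$. Take a union bound over the at most $W^m$ tuples of times and apply Lemma 5.2(2). The probability that $E_\tau$ occurs in this way is at most $4W^mK^{-mq}$.

*Some slot has no gap.* Fix a slot and divide $[\tau-W,\tau)$ into $J$ epochs of length $3L$. Call an epoch *good* if it contains a gap for this slot, or a time at which the candidate is a solution or is not close. We claim that, given any past, an epoch is good with probability at least
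$$\gamma=\frac1{(3N)^3}\cdot\frac1{2L}.$$

Unless its first $L$ times already make the epoch good, they include a time at which the slot is held in a close non-solution. Condition on the history up to the first such time. With probability at least $(3N)^{-3}$, the next ticks propose the moves of Lemma 5.5. These moves are accepted, and the slot is then not held.

Start its free walks from zero at that moment. By Lemma 5.2(3), with probability at least $1/(2L)$ their vector is nonzero for the next $L$ ticks. By induction with Lemmas 5.4 and 5.2(1), the slot is not held at any of these times, unless the candidate stops being close or becomes a solution. In every case the epoch is good. This proves the claim.

If $E_\tau$ occurs and the slot has no gap, then no epoch is good. This has probability at most $(1-\gamma)^J\le e^{-NK}\le K^{-N}$.

Combining the two cases gives
$$\Pr[E_\tau]\le4W^mK^{-mq}+mK^{-N}\le5W^mK^{-mq}.$$
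At most $8t$ values of $\tau$ satisfy $W<\tau\le8t+L$. Summing over them and adding the exception in Lemma 5.2(4) gives the bound. ∎

**Proof of Theorem 5.7.** Any two candidates are joined by a path of length at most $\Delta$. To see this, change the entries one at a time. Since $n\ge2$, each coefficient vector can avoid zero with at most two extra moves.

Write $\kappa(I)\in[0,\Gamma)$ for the cost, and put
$$\pi_s(I)=\deg(I)\,e^{-\kappa(I)/T_s},\qquad \|f\|_s^2=\sum_I\pi_s(I)f(I)^2.$$
Step $s$ is reversible with respect to $\pi_s$. The edge $\{I,I'\}$ has conductance $e^{-\max(\kappa(I),\kappa(I'))/T_s}\ge e^{-\Gamma/T_s}$. Let $\mathcal E_s(f)$ be the sum, over all edges, of the conductance times $(f(I)-f(I'))^2$.

Suppose that $f$ vanishes on the solutions. The Cauchy–Schwarz inequality along a shortest path to a solution gives $f(I)^2\le\Delta e^{\Gamma/T_s}\mathcal E_s(f)$. Since $\pi_s\le2N$, we get
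$$\|f\|_s^2\le He^{\Gamma/T_s}\mathcal E_s(f).$$
Let $M_s$ be the transition matrix of step $s$, restricted to non-solutions. It is self-adjoint for $\pi_s$ and has nonnegative entries, so its norm equals its largest eigenvalue. By the last inequality, this is at most $1-e^{-\Gamma/T_s}/H$.

The failure probability from $I_0$ is $(M_1\cdots M_t\mathbf 1)(I_0)$. We also have
$$\|\mathbf 1\|_t^2\le2N|\mathcal X(k)|,\qquad \|f\|_{s-1}^2\le e^{\Gamma(1/T_s-1/T_{s-1})}\|f\|_s^2,\qquad f(I_0)^2\le e^{\Gamma/T_1}\|f\|_1^2.$$
Apply the matrices from right to left, changing norms between them. The changes of norm telescope, which gives the stated bound. ∎

**Proof of Corollary 5.8.** We have $|\mathcal X(k)|=((K^n-1)(2\lfloor k'\rfloor+1))^m$. For $\rho=(nk)^C$, the quantities $k'$, $N$, $\Delta$ and $\ln|\mathcal X(k)|$ are all $(nk)^{O(1)}$. The lower bound is Theorem 5.6. The upper bound is Theorem 5.7 at the constant temperature $\Gamma$. ∎

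**Proof of Theorem 6.1.** Put $q=n-1$ and $Z=3K^{2q}$. We may assume $t\le K^q$. Choose independent uniform integer vectors $v\in[-k,k]^q$ and $z\in[-Z,Z]^q$, and put $u=(-v\cdot z,\,z)$.

Let $P$ and $B$ both be $x=0$, let $\mathit{Tr}$ be $x'\in\{u,-u\}$, and let $Q$ be $x\ne(1,0,\dots,0)$. Then $(1,v)\cdot x\le0$ is an invariant.

Consider a candidate with $|b|\le t$ and $|w\cdot u|>2t$. If $b<0$, it violates the plus point and neither pair. If $b\ge0$, it violates exactly one pair, with term $F((b+1)/\|w\|_2)$. In both cases its cost equals a positive number $\kappa_0(w,b)$ that does not depend on $u$.

Fix the coins of the algorithm and answer its queries by $\kappa_0$. The resulting queries are independent of $v$ and $z$. For a query with $w=(w_1,w')$,
$$w\cdot u=(w'-w_1v)\cdot z.$$
Since $w\ne0$, the vector $w'-w_1v$ vanishes for at most one $v$. If it does not vanish, then
$$\Pr_z\big[\,|w\cdot u|\le2t\,\big]\le\frac{4t+1}{2Z+1}\le K^{-q}.$$
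So, except with probability at most $2tK^{-q}$, all $t$ queries satisfy $|w\cdot u|>2t$. In that case the true run coincides with the simulated one, and every cost it sees is positive. ∎
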